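# Measuring Misreporting across Many Strata: The Cost of Estimating Two Causal Effects Separately

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent's misreporting rate can be identified by comparing a causal effect in its data with the same effect in unmanipulated data. The causal misreporting estimator (CMRE) of Zapzalka et al. (2025) estimates the two effects separately and then combines them. We determine how far this approach can be improved, and how far any approach can. We work in their model with $d$ discrete confounder strata, $n$ records per dataset and a bounded outcome. Overlap and the magnitude of the average effect are bounded below by sufficiently small constants. We prove that no choice of learners makes CMRE uniformly consistent when $n\le d/(200\log d)$, and that one choice does so when $n\gg d/\log d$. In contrast, an estimator that matches records across the datasets is uniformly consistent when $n\gg d^{10/11}$, and no estimator has a better threshold. The optimal exponent falls to $6/7$ if the effect has a known sign or the datasets share baseline outcomes, and to $2/3$ if both hold.

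## 1 Introduction

When payments depend on reported features, a decision-maker would like to know what fraction of the reports are false. Zapzalka et al. [1] showed how to recover this fraction without an audit. A falsely reported feature has no downstream effect, so misreporting dilutes the feature's apparent effect on an outcome. CMRE measures the dilution against a dataset in which nobody misreports.

Their Medicare application illustrates the difficulty we study. It adjusts for demographics and 83 binary prior diagnoses, so the confounders define a very large number of strata. The variance analysis in [1] assumes $\sqrt n$-consistent estimators of the causal effects, and with many strata such estimators need not exist [2]. This leaves two questions. Can better learners rescue CMRE? If not, how much data does the problem itself require?

Both answers turn on a feature of the model in [1]: the agent falsifies records with the same probability in every stratum. A few records from each dataset that share a stratum therefore give an unbiased equation for this probability, even if no causal effect can be estimated in that stratum. CMRE cannot form such equations, because it compresses the agent's outcomes into one number before comparing them with the reference outcomes.

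We make three contributions. (1) We show that the best consistency threshold for CMRE, over all learners, is $d/\log d$. (2) We give a matching estimator, with no tuning parameters, that needs polynomially fewer records. (3) We prove that its mean squared error is minimax optimal up to constants for small overlap and effect thresholds. When $n\le d$, this includes the dependence on the effect size, and the lower bound applies even to detecting misreporting.

## 2 Related Work

**Estimating Misreporting.** Chang et al. [7] rank agents by their propensity to game. Zapzalka et al. [1] identify the rate itself and give the asymptotic variance of CMRE. The dilution they use is related to the attenuation caused by a misclassified regressor [8]. We know of no earlier minimax bound for this estimand.

**Causal Inference with Many Strata.** Zeng et al. [2] prove a lower bound of order $1/n+d^2/(n\log n)^2$ on the mean squared error for the average treatment effect, when $d\lesssim n\log n$. Tan and Syrgkanis [3] report a matching upper bound. Our lower bound for CMRE does not follow from [2]. A ratio can be consistent even when its parts do not estimate the intended effects, so we must rule out cancellation between arbitrary learners. We do this with Witsenhausen's theorem on maximal correlation [6]. Our use of Chebyshev polynomials follows Wu and Yang [5].

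**Sparse Tables and Distribution Testing.** Eliminating stratum-level nuisance parameters from a common parameter is a classical idea [9, 10, 11]. Zeng et al. [2] use it for homogeneous treatment effects. Closest in technique are Canonne et al. [4], who test conditional independence with unbiased polynomial statistics. We borrow their lower-bound device of hiding moment-matched light strata among uninformative heavy ones. Unlike in their problem, both of our hypotheses must satisfy an exact causal constraint in every stratum while keeping the average effect away from zero.

## 3 Preliminaries

**Setup.** Fix an agent $a$ and write $P$ for its distribution. The true feature $X^*$ and reported feature $X$ are binary, the outcome is $Y\in[0,1]$, and the stratum is $C\in\{1,\dots,d\}$. We observe two independent datasets:

- $\mathcal D$, with $n$ i.i.d. records $(X,Y,C)$ from $P$;
- $\mathcal D^*$, with $n$ i.i.d. records $(X^*,Y,C)$ from $P^*$.

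Let $p_c=P(C=c)$, $p_c^*=P^*(C=c)$, $q_c=P(X=1\mid c)$ and $e_c=P^*(X^*=1\mid c)$.

**Assumptions.** The first assumption collects what the graphs and assumptions of [1] require.

**Assumption 1 (Misreporting model).** If $X^*=1$, then $X=1$. If $X^*=0$, then $X=1$ with a probability $\mu$ that does not depend on $(C,Y)$. In both populations, consistency holds and $X^*$ is unconfounded given $C$. The effect $\theta(c)=\mathbb E[Y(1)-Y(0)\mid C=c]$ is the same under $P$ and $P^*$.

**Definition 1 (Misreporting rate).** $\mathrm{MR}=P(X^*=0\mid X=1)$.

Let $\theta_a(c)=\mathbb E_P[Y\mid X=1,c]-\mathbb E_P[Y\mid X=0,c]$, and put

$$\tau_a=\mathbb E_P[\theta_a(C)\mid X=1],\qquad \tau_a'=\mathbb E_P[\theta(C)\mid X=1],\qquad \delta_a'=\mathbb E_P[\theta(C)\mid X=0].$$

Theorem 1 of [1] states that $\mathrm{MR}=(\tau_a'-\tau_a)/\delta_a'$ under overlap when $\delta_a'\ne0$. We quantify these two conditions with parameters $\kappa,\delta\in(0,1)$.

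**Assumption 2 (Overlap and effect size).** $|\delta_a'|\ge\delta$. For every $c$, we have $p_c^*\ge\kappa p_c$, and each of $P(X^*=1\mid c)$, $1-q_c$, $e_c$ and $1-e_c$ is at least $\kappa$.

We also consider two optional restrictions, neither of which is assumed in [1].

- **(B) Shared baseline:** $\mathbb E[Y(0)\mid C=c]$ is the same under $P$ and $P^*$.
- **(S) Known sign:** $\theta(c)\ge0$ for all $c$.

Throughout, $\mathcal M$ is the set of pairs $(P,P^*)$ that satisfy Assumptions 1–2 and a chosen subset of these restrictions. We set $k=6$, $4$ or $2$ according to whether zero, one or both are imposed. An estimator is *uniformly consistent* if its error tends to zero in probability, uniformly over $\mathcal M$.

## 4 Limits of Estimating Misreporting Rates

Section 4.1 finds the limit of CMRE. Section 4.2 gives an estimator that passes this limit, and Section 4.3 shows that it is optimal. The theorems are proved in Appendix A.

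### 4.1 The best that CMRE can do

CMRE learns $\theta_a(\cdot)$ from $\mathcal D$ and $\theta(\cdot)$ from $\mathcal D^*$. It averages the fitted values over records of $\mathcal D$ and returns $(\hat\tau_a'-\hat\tau_a)/\hat\delta_a'$. The following class contains every such procedure.

**Definition 2 (Decoupled estimator).** Let $\Omega$ consist of the pairs $(X_i,C_i)$ in $\mathcal D$ and any random seeds. An estimator is *decoupled* if it equals $\Psi(\hat\tau;\mathcal D^*,\Omega)$, where $\hat\tau$ is a real-valued function of $(\mathcal D,\Omega)$ and $\Psi$ is monotone in its first argument. The direction of monotonicity may depend on $(\mathcal D^*,\Omega)$.

For CMRE, $\Psi(x)=(\hat\tau_a'-x)/\hat\delta_a'$, with a fixed default when $\hat\delta_a'=0$. The definition allows arbitrary learners, debiasing, cross-fitting and clipping.

**Theorem 1 (Threshold for CMRE).** *The following hold for each of the four classes $\mathcal M$.*

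*(a) There are absolute constants $\varepsilon_0>0$ and $d_0$ with this property. If $\kappa,\delta\le1/5$, $d\ge d_0$ and $n\le d/(200\log d)$, then every decoupled estimator satisfies*

$$\sup_{\mathcal M}\Pr\big(|\widehat{\mathrm{MR}}-\mathrm{MR}|\ge\varepsilon_0\big)\ge1/5.$$

*(b) For fixed $\kappa$ and $\delta$, there are learners for which CMRE is uniformly consistent whenever $d\to\infty$ and $n\log d/d\to\infty$.*

For (a), we construct an honest agent and a dishonest agent that neither dataset can distinguish on its own. Under our priors the two datasets are also nearly independent. This prevents the error in $\hat\tau$ from cancelling an error computed from $\mathcal D^*$.

### 4.2 A matched misreporting estimator (MMRE)

Our estimator rests on a stratum-level form of the identity in [1]. Let $\rho=\mu/(1-\mu)$.

**Lemma 1 (Dilution within a stratum).** *Under Assumptions 1–2, $\rho\le1/\kappa$ and*

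$$\theta_a(c)=\theta(c)\Big(1-\rho\,\frac{1-q_c}{q_c}\Big),\qquad \mathrm{MR}=\rho\,\frac{P(X=0)}{P(X=1)}.$$

*Proof.* We have $1-\mu\ge1-q_c\ge\kappa$ and $P(X^*=0,X=1\mid c)=\rho(1-q_c)$. Within a stratum, falsely reported records have the same mean outcome as records with $X=0$. Truthful positives have a mean larger by $\theta(c)$. ∎

**Approach.** Using stratum labels only, we group the records of each stratum into as many disjoint blocks as possible. Each block has $k$ records, and stars mark those from $\mathcal D^*$.

Under (B), start with one record from each dataset and set

$$\hat G=(1-X_1)X_1^*(Y_1^*-Y_1),\qquad \hat H=X_1X_1^*(Y_1^*-Y_1).$$

Without (B), start with two records from each. Put $V=X_1^*(1-X_2^*)$ and set

$$\hat G=(1-X_1)(1-X_2)V(Y_1^*-Y_2^*),\qquad \hat H=X_1(1-X_2)V\big[(Y_1^*-Y_2^*)-(Y_1-Y_2)\big].$$

Without (S), effects of opposite signs could cancel. We then add two records to the block and multiply both statistics by a common factor. Under (B), the factor is a second copy of $\hat G$ computed on the new records. Otherwise it is $X_3^*(1-X_4^*)(Y_3^*-Y_4^*)$.

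With $\bar X$ the mean of $X$ in $\mathcal D$, MMRE returns

$$\widehat{\mathrm{MR}}=\frac{\sum_{\text{blocks}}\hat H}{\sum_{\text{blocks}}\hat G}\cdot\frac{1-\bar X}{\bar X},$$

clipped to $[0,1]$ and set to zero if undefined. To state its error, define

$$t=\min\{1,n/d\},\qquad R=\frac1{n\,\delta^{2k}\,t^{2k-2}}.$$

**Theorem 2 (Upper bound).** *For all $n$, $d$ and $\delta$, MMRE satisfies $\sup_{\mathcal M}\mathbb E(\widehat{\mathrm{MR}}-\mathrm{MR})^2\le K_\kappa\min\{1,R\}$, where $K_\kappa$ depends only on $\kappa$.*

At $n=\lfloor d/(200\log d)\rfloor$, every version of CMRE has constant worst-case error. For the same $n$ and fixed $\kappa,\delta$, MMRE has mean squared error $O((\log d)^{11}/d)$.

### 4.3 No estimator does better

**Theorem 3 (Lower bound).** *There are absolute constants $c_0,\delta_0>0$ such that, for $\kappa\le1/5$, $\delta\le\delta_0$ and each of the four classes,*

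$$\inf_{\widehat{\mathrm{MR}}}\sup_{\mathcal M}\mathbb E(\widehat{\mathrm{MR}}-\mathrm{MR})^2\ge c_0\begin{cases}\min\{1,R\},&n\le d,\\ \min\{1,1/(n\delta^2)\},&n>d.\end{cases}$$

*If $n\le d$, every test of $\mathrm{MR}=0$ against $\mathrm{MR}\ge c_0\min\{1,\sqrt R\}$ has worst-case error probabilities over $\mathcal M$ that sum to at least $1/2$.*

The proof classifies the low-degree polynomial identities that an honest stratum obeys. It then builds priors under which misreporting changes no moment of degree below $k$.

For fixed $\kappa\le1/5$ and $\delta\le\min\{\delta_0,1/5\}$, the theorems give these thresholds for uniform consistency.

| Restrictions | $k$ | CMRE with the best learners | Best estimator |
|---|---|---|---|
| None, as in [1] | 6 | $d/\log d$ | $d^{10/11}$ |
| (B) or (S) | 4 | $d/\log d$ | $d^{6/7}$ |
| (B) and (S) | 2 | $d/\log d$ | $d^{2/3}$ |

In the first row, root mean squared error $\varepsilon$, for small $\varepsilon$, takes $\Theta(\varepsilon^{-2}+d^{10/11}\varepsilon^{-2/11})$ records.

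Theorem 3 also strengthens the advice in [1] to choose an outcome with a large effect. Because $\tau_a'-\tau_a=\mathrm{MR}\cdot\delta_a'$, their variance formula scales as $(\delta_a')^{-2}$. When $n\le d$, the minimax risk in their model scales as $\delta^{-12}$ until it reaches constant order.

## 5 Conclusion

With many strata, the misreporting rate can be estimated from polynomially fewer records than any version of CMRE requires. The gain comes from comparing the datasets within strata before aggregating, and Theorem 3 shows that it cannot be enlarged.

**Limitations.** Our results are worst-case statements about unstructured strata and equal sample sizes. Learners that exploit further structure may do better, so the results do not challenge the Medicare estimates in [1]. The dependence on $\delta$ is shown to be sharp only for $n\le d$. The constants, including $\varepsilon_0$ and $\delta_0$, are not optimized, and we report no experiments. Like CMRE, our estimator assumes that the agent does not target particular strata.

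## A Main Proofs

The constant $K$ may change between lines. It is absolute in A.1 and A.4, and may depend on $\kappa$ in A.2 and A.3. We use three standard tools.

**Poisson sampling.** Take independent Poisson counts with total mean $\Lambda$, and list the records in random order. The result is a Poisson number of i.i.d. draws from the normalized means. If $\Lambda\ge2N$, there are fewer than $N$ draws with probability at most $2/N$. A vector of counts with means $\lambda$ has mass function

$$\mathrm{Poi}_\lambda(\mathbf i)=\sum_{r\ge0}(-1)^r\frac{\lambda^{\mathbf i}|\lambda|^r}{\mathbf i!\,r!},\tag{1}$$

where $|\cdot|$ is the sum of the coordinates. Each term is a homogeneous polynomial in $\lambda$ of degree $|\mathbf i|+r$.

**Chebyshev polynomials.** Let $T_L$ be the Chebyshev polynomial of degree $L$, and put

$$F_L(y)=\frac{1-T_L(1-2y)}{2L^2y}.$$

This polynomial has degree $L-1$. It satisfies $F_L(0)=1$ and $0\le F_L(y)\le1/(L^2y)$ on $(0,1]$.

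**Maximal correlation [6].** The maximal correlation of $(U,W)$ is the largest correlation between square-integrable functions $f(U)$ and $g(W)$. If the pairs $(U_c,W_c)$ are independent, the maximal correlation of the vectors $(U_c)_c$ and $(W_c)_c$ is the largest of the individual maximal correlations.

### A.1 Proof for Theorem 1(a)

We first show that varying the stratum sizes can hide a rescaling of all the effects.

**Lemma A1 (Hidden rescaling).** *There is an absolute $\rho_1\in(0,1/3]$ with this property. For each integer $L\ge2$, there are laws $\nu_0,\nu_1$ for $(w,\theta)\in[1,L^2+1]\times[0,3/4]$ such that:*

1. *$\theta$ under $\nu_0$ and $(1-\rho_1)\theta$ under $\nu_1$ are both uniform on $[0,1/2]$;*
2. *$f(w,w\theta)$ has the same mean under both laws, for every polynomial $f$ of degree at most $L$;*
3. *$\mathbb E[w\mid\theta]\le2$ under both laws.*

*Proof.* **Step 1: An extrapolation measure.** By the extremal property of Chebyshev polynomials, every $f$ of degree at most $2L$ satisfies

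$$|f(0)|\le\Big(\frac{L+1}{L-1}\Big)^{2L}\max_{[1,L^2]}|f|\le81\max_{[1,L^2]}|f|.$$

By Hahn–Banach, evaluation at zero on these polynomials is represented by a signed measure $\zeta_0$ on $[1,L^2]$ with total variation at most 81. Put $\zeta(dr)=F_L(r/L^2)\zeta_0(dr)$. Then

$$\int f\,d\zeta=f(0)\quad\text{for }\deg f\le L,\qquad\int r\,d|\zeta|\le81.$$

**Step 2: A signed measure that cancels the rescaling.** Let $U_0,U_1$ be the laws of $\theta$ required by property 1. The measure $\sigma=U_1-U_0$ has mass zero and $|\sigma|(\mathbb R)=2\rho_1$. Let $\eta$ be the image of $\sigma(d\vartheta)\otimes\mathrm{Unif}[0,1/4](d\beta)\otimes\zeta(dr)$ under

$$(\vartheta,\beta,r)\mapsto(w,\theta)=\Big(1+r,\ \frac{\vartheta+\beta r}{1+r}\Big).$$

Let $\bar\eta$ be its $\theta$-marginal, which has mass zero. For $\deg f\le L$, integrating over the $\zeta$-coordinate first gives

$$\int f(w,w\theta)\,d\eta=\int f(1,\vartheta)\,d\sigma,\qquad\int f(w,w\theta)\,d(\zeta\otimes\bar\eta)=f(0,0)\,\bar\eta(\mathbb R)=0.$$

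Set $\Sigma=\zeta\otimes\bar\eta-\eta$. Then $\mathrm{Dirac}_1\otimes\sigma+\Sigma$ annihilates every such $f(w,w\theta)$. Since $\zeta$ has mass one, the $\theta$-marginal of $\Sigma$ is zero.

**Step 3: The two laws.** Fix $\vartheta\in[0,3/4]$ and $r\ge1$. As $\beta$ varies, $(\vartheta+\beta r)/(1+r)$ stays in $[0,1/2]$ and has density at most 8. By Step 1, the $\theta$-marginal of $w|\Sigma|$ is therefore supported on $[0,1/2]$, with density at most $K\rho_1$. Choose $\rho_1=\min\{1/3,1/K\}$.

The positive and negative parts $\Sigma^\pm$ have a common $\theta$-marginal $\omega$, whose density is at most 1. Both $U_i$ have density at least 1 on $[0,1/2]$. Hence

$$\nu_0=\mathrm{Dirac}_1\otimes(U_0-\omega)+\Sigma^-,\qquad\nu_1=\mathrm{Dirac}_1\otimes(U_1-\omega)+\Sigma^+$$

are probability measures with $\theta$-marginals $U_0$ and $U_1$. Step 2 gives property 2. The $\theta$-marginal of $w\nu_i$ is at most $2U_i$, which gives property 3. ∎

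We now prove the theorem. Put $\rho_0=0$, $\varepsilon_0=\rho_1/2$, $L=\lceil2\log d\rceil$ and $s=1/(200\log d)$, so that $n\le sd$. All limits are as $d\to\infty$, uniformly in $n$ and the estimator.

**Step 1: Two priors.** Under prior $i\in\{0,1\}$, draw $(w_c,\theta_c)$ i.i.d. from $\nu_i$. In both populations, $Y=0$ when $X^*=0$, and $Y\sim\mathrm{Bernoulli}(\theta_c)$ when $X^*=1$.

- Under $P$, let $C$ be uniform, $P(X^*=1\mid c)=(1-\rho_i)/2$ and $\mu=\rho_i/(1+\rho_i)$. Then $X$ is a fair coin independent of $C$, and $\mathrm{MR}=\rho_i$.
- Under $P^*$, let $p_c^*\propto w_c$ and $e_c=1/2$.

Restrictions (B) and (S) hold. By Chebyshev's inequality, $\sum_cw_c\le5d$ and $\delta_a'=d^{-1}\sum_c\theta_c\ge1/5$ with probability $1-o(1)$. On that event $(P,P^*)\in\mathcal M$.

Generate $\mathcal D^*$ from Poisson counts $W_c$ with means $s(w_c,\,w_c(1-\theta_c),\,w_c\theta_c)$, one count for each possible value of $(X^*,Y)$. Keep $n$ records in random order, padding arbitrarily if necessary, and include the ordering seed in $\Omega$. The total mean is at least $2sd$, so padding has probability $o(1)$. Note that $\Omega$ is independent of the parameters and of $W=(W_c)_c$.

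**Step 2: Neither dataset distinguishes the priors.** The law of $\mathcal D$ depends only on the values $(1-\rho_i)\theta_c$. By property 1, $(\mathcal D,\Omega)$ has the same law under both priors.

For $W_c$, property 2 cancels all terms of degree at most $L$ in (1). The total mean of $W_c$ is at most $4sL^2$, and $8esL\le1/e$. The total variation distance between its two laws is thus at most

$$\sum_{\ell>L}\frac{(8sL^2)^\ell}{\ell!}\le\sum_{\ell>L}(8esL)^\ell\le d^{-2}.$$

The two laws of $(W,\Omega)$ are therefore within $1/d$ in total variation.

**Step 3: The datasets are nearly independent.** Fix either prior and condition on $\Omega$. By property 3, $\Pr(W_c\ne0\mid\theta_c)\le4s\le1/2$.

Let $g(W_c)$ have mean zero and variance one. Then $g(0)^2\le2$, so $\mathbb E(g-g(0))^2\le3$. By Cauchy–Schwarz,

$$\mathrm{Var}\big(\mathbb E[g\mid\theta_c]\big)\le\mathbb E\big(\mathbb E[g-g(0)\mid\theta_c]\big)^2\le4s\,\mathbb E(g-g(0))^2\le12s.$$

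Given $\theta_c$, the outcomes of $\mathcal D$ in stratum $c$ are independent of $W_c$. Their maximal correlation with $W_c$ is therefore at most $\sqrt{12s}$. Strata are independent, so the same bound holds for $\mathcal D$ and $W$ by [6]. Any event determined by $\mathcal D$ and any event determined by $W$ thus have conditional covariance at most $\sqrt{12s}/4$ in absolute value.

**Step 4: Errors cannot cancel.** Let $x_0(\Omega)$ be a conditional median of $\hat\tau$. By Step 2, it can be chosen the same under both priors. The sets

$$J_i=\{x:|\Psi(x;\mathcal D^*,\Omega)-\rho_i|<\varepsilon_0\},\qquad i=0,1,$$

are disjoint, and they are intervals by monotonicity. The events $E_i=\{x_0\notin J_i\}$ depend only on $(W,\Omega)$, and at least one always occurs. Step 2 gives $\Pr_0(E_0)+\Pr_1(E_1)\ge1-1/d$.

Split $E_i$ into the event that $J_i\subset(x_0,\infty)$ and the remainder, on which $J_i\subset(-\infty,x_0)$. The estimator fails on the first part if $\hat\tau\le x_0$, and on the second if $\hat\tau\ge x_0$. Each of these inequalities has conditional probability at least $1/2$. By Step 3,

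$$\Pr\nolimits_i\big(|\widehat{\mathrm{MR}}-\rho_i|\ge\varepsilon_0\big)\ge\tfrac12\Pr\nolimits_i(E_i)-\tfrac12\sqrt{12s}.$$

For some $i$, this is at least $1/4-o(1)$. Removing the exceptional events of Step 1 proves the claim. ∎

### A.2 Proof for Theorem 1(b)

**Step 1: A learner with small bias.** Let $L=\lceil(\log n)/10\rceil$. Define $g$ by $F_L(\lambda/4L)=\sum_{j\ge0}g(j)\lambda^j/j!$, so that $g(0)=1$ and $g(j)=0$ for $j\ge L$. The absolute coefficients of $T_L(1-2y)$ sum to $T_L(3)\le6^L$, so $|g|\le6^L$.

For $N\sim\mathrm{Poisson}(\lambda)$,

$$|\mathbb Eg(N)|=e^{-\lambda}|F_L(\lambda/4L)|\le\frac4{L\lambda}.$$

For $\lambda\le4L$, this follows from the bound on $F_L$. For larger $\lambda$, put $y=\lambda/4L$ and use $|1-T_L(1-2y)|\le2(4y)^L\le2e^\lambda$.

Estimate a mean $m$ from $N$ outcomes with average $\bar Y$ by $\hat m=(1-g(N))\bar Y$, which is zero when $N=0$. Its bias is $-m\,\mathbb Eg(N)$. Since $\mathbb E[1/(N+1)]\le1/\lambda$,

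$$\mathbb E(\hat m-m)^2\le(1+6^L)^2\,\mathbb E\frac{\mathbb 1\{N\ge1\}}N+36^L\Pr(N<L)\le\frac{KL\,36^L}\lambda.$$

**Step 2: Applying it in CMRE.** Train on an independent $\mathrm{Poisson}(n/4)$ number of records from each dataset, capped at $n/2$. The cap binds with probability $O(1/n)$, so we may analyze the uncapped version. Apply Step 1 to every stratum and feature value, and take differences to estimate $\theta_a(c)$ and $\theta(c)$. Each count has mean at least $\kappa^2np_c/4$, and the fits are independent across strata.

Let $\hat\theta$ be either fit. Average $\mathbb 1\{X=x\}\hat\theta(C)$ over the held-out half of $\mathcal D$. This average has

$$|\text{bias}|\le\sum_{c:p_c>0}p_c\frac K{Lnp_c}\le\frac{Kd}{nL},\qquad\text{variance}\le\frac{K\,36^L}n+\sum_{c:p_c>0}p_c^2\frac{KL\,36^L}{np_c}\le\frac K{\sqrt n}.$$

Both vanish when $n\log d/d\to\infty$. Since $P(X=x)\ge\kappa$, the three estimated effects are uniformly consistent. Since $|\delta_a'|\ge\delta$, so is CMRE. ∎

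### A.3 Proof for Theorem 2

We may assume $n\ge4$, since the error is at most one and $R\ge1/n$.

**Step 1: Each block gives an unbiased equation.** Consider a block in stratum $c$, before any extra factor is applied. Lemma 1 gives the following means.

| | $\mathbb E\hat G$ | $\mathbb E\hat H$ |
|---|---|---|
| With (B) | $(1-q_c)e_c\theta(c)$ | $q_ce_c(\theta(c)-\theta_a(c))$ |
| Without (B) | $(1-q_c)^2e_c(1-e_c)\theta(c)$ | $q_c(1-q_c)e_c(1-e_c)(\theta(c)-\theta_a(c))$ |

In both rows, $\mathbb E\hat H=\rho\,\mathbb E\hat G$. The extra factor is independent of both statistics and has mean $(1-q_c)e_c\theta(c)$ or $e_c(1-e_c)\theta(c)$. In all four classes, the final statistics therefore satisfy

$$\mathbb E\hat H=\rho g_c,\qquad g_c:=\mathbb E\hat G\in[\kappa^6\theta(c)^2,\,1].$$

**Step 2: Counting blocks.** Let $b_c$ be the number of blocks in stratum $c$. Put $\lambda=np_c$ and $h=\max\{1,\lfloor\lambda/4\rfloor\}\ge\max\{1,\lambda\}/8$.

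Take $4h$ disjoint groups of $\lfloor n/4h\rfloor\ge n/8h$ records from each dataset. Each group meets stratum $c$ with probability at least $\kappa\min\{1,\lambda\}/16$. A block uses at most four records from either dataset, so the groups provide $h$ disjoint attempts to form one. Hence

$$\mathbb Eb_c\ge h\big(\kappa\min\{1,\lambda\}/16\big)^k\ge K^{-1}np_c\min\{1,np_c\}^{k-1}.$$

**Step 3: The signal.** Assumption 2 gives $\sum_cp_c|\theta(c)|\ge\kappa\delta$. Call a stratum *useful* if $|\theta(c)|\ge\kappa\delta/4$ and $p_c|\theta(c)|\ge\kappa\delta/4d$. Useful strata contribute at least $\kappa\delta/2$ to this sum. For each of them,

$$|\theta(c)|\min\{1,np_c\}^{k-1}\ge\min\big\{|\theta(c)|,\ (np_c|\theta(c)|)^{k-1}\big\}\ge(\kappa\delta t/4)^{k-1}.$$

Writing $\hat\Gamma=\sum\hat G$, we obtain

$$\Gamma:=\mathbb E\hat\Gamma=\sum_cg_c\,\mathbb Eb_c\ge K^{-1}n\delta^kt^{k-1}.$$

**Step 4: The noise.** Given all stratum labels, the blocks are independent, and there are at most $n$ of them. Thus $Z=\sum(\hat H-\rho\hat G)$ satisfies $\mathbb EZ^2\le Kn$. Changing one label changes $\sum_cb_cg_c$ by at most one. The Efron–Stein inequality and the law of total variance then give $\mathrm{Var}(\hat\Gamma)\le2n$.

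The event $\{\hat\Gamma\ge\Gamma/2,\ \bar X\ge\kappa/2\}$ fails with probability at most $K(n/\Gamma^2+1/n)$. On this event, Lemma 1 gives

$$|\widehat{\mathrm{MR}}-\mathrm{MR}|\le K\big(|Z|/\Gamma+|\bar X-P(X=1)|\big).$$

The mean squared error is therefore at most $K(n/\Gamma^2+1/n)\le KR$. ∎

### A.4 Proof for Theorem 3

We use binary outcomes. A stratum is then described by a table $(u_0,u_1,y_0,y_1,v_0,v_1,z_0,z_1)$. Here $u_x$ is the unnormalized mass of $\{X=x\}$ in the agent's population, and $y_x$ is the mass of $\{X=x,Y=1\}$. The entries $v_x,z_x$ are the corresponding masses in the reference population.

Let $\Xi$ be the box of parameters

$$w_0,w_1,v_0,v_1\in[1,2],\qquad m,m^*\in[1/3,2/3],\qquad\theta\in[-1/4,1/4].$$

Under (B), identify $m^*$ with $m$. Under (S), restrict $\theta$ to $[0,1/4]$. An honest stratum has table

$$\phi_0=\big(w_0,\ w_1,\ mw_0,\ (m+\theta)w_1,\ v_0,\ v_1,\ m^*v_0,\ (m^*+\theta)v_1\big).$$

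Let $A_\rho$ be the linear map that adds $\rho u_0$ to $u_1$ and $\rho y_0$ to $y_1$. Its inverse is $A_{-\rho}$. The table $\phi_\rho=A_\rho\phi_0$ arises from Assumption 1 with true masses $(1+\rho)w_0$ and $w_1$, and with $\mu=\rho/(1+\rho)$.

Without (B), define

$$H=u_0u_1(z_1v_0-z_0v_1)-v_0v_1(y_1u_0-y_0u_1),\qquad G=u_0^2(z_1v_0-z_0v_1),\qquad H_0=0.$$

Under (B), define

$$H=z_1u_1-y_1v_1,\qquad G=z_1u_0-y_0v_1,\qquad H_0=z_0u_0-y_0v_0.$$

Direct substitution gives

$$H\circ\phi_0=H_0\circ\phi_0=0,\qquad H\circ A_{-\rho}=H-\rho G,\qquad H_0\circ A_{-\rho}=H_0.\tag{2}$$

Also, $G\circ\phi_0$ equals $\theta w_0^2v_0v_1$ without (B), and $\theta w_0v_1$ with (B).

**Lemma A2 (Low-degree identities).** *Let $f$ be a polynomial with $\deg f<k$ and $f\circ\phi_0=0$ on $\Xi$. Under (S), $f=0$. Otherwise, $f=Hh+H_0h_0$ for affine functions $h,h_0$.*

*Proof.* Since $\Xi$ has nonempty interior, $f\circ\phi_0$ is the zero polynomial.

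Without (B), $H$ is linear in $y_1$ with leading coefficient $-u_0v_0v_1$. Division gives $(u_0v_0v_1)^\ell f=Hf_1+f_2$, where $f_2$ is free of $y_1$. The other seven coordinates of $\phi_0$ fill an open set, so $f_2=0$. None of $u_0,v_0,v_1$ divides $H$. By unique factorization, $H$ divides $f$.

Under (B), repeatedly replace $y_xv_x$ by $z_xu_x$ for $x=0,1$. This gives $f=Hh+H_0h_0+f_2$ with $\deg h,\deg h_0\le\deg f-2$, where no monomial of $f_2$ is divisible by either $y_xv_x$. Put $m_0=m$ and $m_1=m+\theta$. Under $\phi_0$,

$$u_x^iv_x^jy_x^\ell z_x^r\mapsto w_x^{i+\ell}v_x^{j+r}m_x^{\ell+r}.$$

The new exponents determine $\ell-j$. Since $j\ell=0$, they determine all four original exponents. Distinct monomials of $f_2$ thus have distinct images, so $f_2=0$.

In both cases, $k=\deg H$ under (S), and $k=\deg H+2$ otherwise. The claim follows. ∎

**Lemma A3 (Matched moments).** *There are absolute constants $\gamma>0$ and $\bar\rho\in(0,1/2]$, and laws $\pi_\rho$ on $\Xi$ for $0\le\rho\le\bar\rho$, such that:*

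1. *$\int f\circ\phi_\rho\,d\pi_\rho=\int f\circ\phi_0\,d\pi_0$ whenever $\deg f<k$;*
2. *$|d\pi_\rho/d\pi_0-1|\le K\rho$;*
3. *$|\int\theta w_0\,d\pi_\rho|\ge\gamma$.*

*Proof.* **Step 1: The honest prior.** Under (S), take $\pi_0$ uniform, so that $\int\theta w_0\,d\pi_0>0$. Otherwise, we construct $\pi_0$ with a positive continuous density such that

$$\int(Gh)\circ\phi_0\,d\pi_0=0\ \text{ for every affine }h,\qquad\int\theta w_0\,d\pi_0\ne0.\tag{3}$$

For affine $h\ne0$, the function $(Gh)\circ\phi_0$ is positive somewhere. If it were not, then $h\circ\phi_0$ would vanish on $\{\theta=0\}$, where $G\circ\phi_0$ changes sign. But on that slice, the constant 1 and the eight coordinates of $\phi_0$ are distinct monomials, which would force $h=0$.

By compactness of the unit sphere and the inequality $e^x\ge\max\{x,0\}$, the function $h\mapsto\int_\Xi\exp((Gh)\circ\phi_0)$ tends to infinity with $\|h\|$. It therefore has a minimizer $h^\circ$. By the first-order condition, the law $\pi^\circ$ with density proportional to $\exp((Gh^\circ)\circ\phi_0)$ satisfies the first part of (3).

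The function $\theta w_0$ is not of the form $(Gh)\circ\phi_0$, because every such polynomial is divisible by $v_1$. Let $\psi\ne0$ be its residual after projection onto these functions in $L^2(\pi^\circ)$. For small $\beta$, the measure $(1+\beta\psi)\pi^\circ$ is positive and still satisfies the first part of (3). Its integral of $\theta w_0$ is affine in $\beta$, with slope $\|\psi\|^2>0$. Choose $\beta$ to make this integral nonzero, and normalize.

**Step 2: The dishonest prior.** For $\deg f<k$, put $\ell_\rho(f)=\int f\circ A_{-\rho}\circ\phi_0\,d\pi_0$.

We claim that $\ell_\rho(f)=0$ whenever $f\circ\phi_0=0$. Under (S), this is immediate from Lemma A2. Otherwise, Lemma A2 and (2) give

$$f\circ A_{-\rho}\circ\phi_0=-\rho\,\big(G\cdot(h\circ A_{-\rho})\big)\circ\phi_0,$$

which integrates to zero by (3).

Hence $\ell_\rho$ defines a linear functional on the finite-dimensional space $\{f\circ\phi_0:\deg f<k\}\subset L^2(\pi_0)$. Let $\psi_\rho$ be its Riesz representative in that space. It is polynomial in $\rho$, and $\psi_0=1$, so $|\psi_\rho-1|\le K\rho$. Also $\int\psi_\rho\,d\pi_0=\ell_\rho(1)=1$.

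For small $\rho$, $\pi_\rho=\psi_\rho\pi_0$ is therefore a probability measure satisfying properties 2 and 3. Finally,

$$\int f\circ\phi_\rho\,d\pi_\rho=\ell_\rho(f\circ A_\rho)=\int f\circ\phi_0\,d\pi_0.$$

There are only four classes, so the constants can be taken absolute. ∎

To prove the theorem, we use a standard inequality. If $\chi^2(Q'\|Q)\le1/(5N)$, then the $N$-fold products of $Q'$ and $Q$ are within total variation $\frac12\sqrt{e^{1/5}-1}<1/4$. Set $\delta_0=\min\{1/5,\gamma/44\}$.

**Step 1: A two-point bound for every $n$.** Take uniform strata, $q_c=e_c=1/2$, baseline mean $1/3$ in both populations, and $\theta\equiv\delta$. Compare $\rho=0$ with $\rho=\min\{1/2,\,1/(4\delta\sqrt n)\}$. Both models lie in $\mathcal M$, and $\mathrm{MR}=\rho$.

The only observable difference is that $P(Y=1\mid X=1)$ changes by $\delta\rho$. The $\chi^2$-divergence per record is at most $\frac94\delta^2\rho^2<1/(5n)$. The errors of any test therefore sum to at least $3/4$.

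This gives the case $n>d$, through the reduction in Step 5. It also handles $n$ below any absolute constant. From now on, $n\le d$ and $n$ is large.

**Step 2: Heavy and light strata.** Put $s=t\delta/\delta_0\le1$. For $\rho\le\bar\rho$, generate the strata independently as follows.

- With probability $t/2$, a stratum is *heavy*. All eight Poisson means, one for each dataset and each feature–outcome pair, equal 2. Such a stratum has $\theta=0$ and is compatible with every $\rho\le1/2$.
- Otherwise it is *light*, with table $s\phi_\rho(\xi)$ for $\xi\sim\pi_\rho$. Its eight Poisson means are the corresponding masses $s\lambda_\rho(\xi)$, which are linear in the table.

Define $P$ and $P^*$ by normalizing each population's means.

**Step 3: The priors concentrate on $\mathcal M$.** Assumption 1 and the chosen restrictions hold by construction. The conditional probabilities in Assumption 2 are at least $1/5$.

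A light stratum has total mean in $[2s,5s]$ for the agent, and in $[2s,4s]$ for the reference. A heavy stratum has total mean 8 for both. Hence $p_c^*/p_c\ge\frac25\cdot\frac12=\frac15$. By Lemma 1, $\mathrm{MR}\ge\rho/4$, and $\mathrm{MR}=0$ when $\rho=0$.

With probability at least $1-8/n$, the number of heavy strata is between $n/4$ and $3n/4$. Both total means then lie in $[2n,11n]$, so each dataset has at least $n$ records with probability $1-O(1/n)$.

We have $\delta_a'=\sum_c\theta_cu_0(c)/\sum_cu_0(c)$. By property 3, the mean of the numerator is at least $sd\gamma/2$ in absolute value. Its variance is at most $s^2d/4$. With probability $1-O(1/n)$, therefore,

$$|\delta_a'|\ge\frac{sd\gamma/4}{11n}=\frac{\gamma\delta}{44\delta_0}\ge\delta.$$

**Step 4: The priors are indistinguishable.** Let $Q_\rho$ be the law of one stratum's eight counts. Property 1 cancels the terms of degree below $k$ in (1).

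We have $|\lambda_\rho|\le9$ and $\|\lambda_\rho-\lambda_0\|_1\le2\rho$. Together with property 2, this shows that $\int\lambda_\rho^{\mathbf i}|\lambda_\rho|^r\,d\pi_\rho$ differs from its value at $\rho=0$ by at most $\rho K^{|\mathbf i|+r}$. Since $s\le1$,

$$|Q_\rho(\mathbf i)-Q_0(\mathbf i)|\le\frac\rho{\mathbf i!}\sum_{r:\,|\mathbf i|+r\ge k}\frac{(Ks)^{|\mathbf i|+r}}{r!}\le\rho s^ke^K\frac{K^{|\mathbf i|}}{\mathbf i!}.$$

The heavy component gives $Q_0(\mathbf i)\ge te^{-16}/(2\,\mathbf i!)$. Summing over $\mathbf i\in\mathbb N^8$ yields

$$d\,\chi^2(Q_\rho\|Q_0)\le\frac{Kd\rho^2s^{2k}}t\le\frac{K\rho^2}R.$$

Take $\rho$ to be a small absolute multiple of $\min\{1,\sqrt R\}$. The two laws of all the counts are then within $1/4$ in total variation.

**Step 5: From testing to estimation.** Any test based on $n$ records per dataset can be run on the Poisson samples. By Steps 3 and 4, its worst-case errors for $\mathrm{MR}=0$ against $\mathrm{MR}\ge\rho/4$ sum to at least $3/4-O(1/n)\ge1/2$.

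Finally, suppose that every test of $\mathrm{MR}=0$ against $\mathrm{MR}\ge\varepsilon$ has errors summing to at least $1/2$. Thresholding an estimator at $\varepsilon/2$ gives such a test, so its worst-case mean squared error is at least $\varepsilon^2/16$. Applying this here and in Step 1 completes the proof. ∎
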